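\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cum}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\F}[1]{\mathcal{F}^{(#1)}_{N,d}}
\newcommand{\Kerr}{\mathrm{Kerr}}

\title{\textbf{A Short Proof of the Kerr--Gaussian Separation\\
in Continuous-Variable Quantum Reservoir Computing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A faint echo that crosses a Kerr medium together with a squeezed pulse acquires a
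phase-conjugate copy of itself, proportional to the squeezing. In a feedback loop
this happens on every pass, so the echo of one input is multiplied by each later
input in turn. We use this observation to give a short proof of Soh's separation
between Kerr-feedback and Gaussian reservoirs (arXiv:2606.06689), covering both
the strict inclusion of reachable classes and the unbounded gap in mode count. To
leading order in the loop transmission, the response to a past input is a product
of $2\times2$ matrices, and the Volterra kernel contains a triangular minor. One
Kerr mode of feedback depth $D$ therefore has kernel rank $\min(D,M)$ on $M$ lags,
at every order and with a linear readout. The cross-time rank of $N$ Gaussian
modes at minimal readout degree is at most $2N$. The proof uses no expansion in
the Kerr coupling and no cumulant hierarchy. It applies to every admissible
encoding, every Kerr gate other than the identity, and almost every linear
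network. We show that the last two restrictions are necessary.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reservoir computer feeds a signal into a fixed physical system and trains only
the readout. Its power depends on which products of past inputs the system forms
by itself. Soh~\cite{soh} compared a Gaussian optical reservoir with one that has
a Kerr element in a delayed feedback arm, and stated two separations. The Kerr
reservoir reaches a strictly larger class of functions at every size and readout
degree \cite[Theorem~1]{soh}. Moreover, one Kerr mode reaches kernels whose rank
grows with the feedback depth, beyond that of any fixed Gaussian reservoir
\cite[Theorem~3, Corollary~2]{soh}. We derive both from one identity.

\paragraph{Why the Gaussian rank is bounded.}
A Gaussian state is determined by its mean and covariance, and each input adds its
own term to them. Different inputs meet only in the readout. The rank of their
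interaction is therefore at most the number of coordinates that the readout
multiplies.

\paragraph{Why a lossy Kerr loop is easy to solve.}
Suppose that a small fraction $\lambda$ of the amplitude survives a round trip. An
input $m$ steps old then affects the output at order $\lambda^{m-1}$, and at this
order it travels only through the mean field. Each later pulse acts on that mean
field by a real $2\times2$ matrix. The derivative of this matrix in the input is
a multiple of complex conjugation, so no product of these derivatives vanishes.
Since the oldest lag fixes the power of $\lambda$, ordering the lags makes the
kernel triangular in the limit.

\paragraph{Why the lossy case is enough.}
A minor of the kernel is an analytic function of the network parameters. Once it
is nonzero for one network, it is nonzero for almost all of them, including
networks with weak loss or many modes.

\paragraph{Relation to prior work.}
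The model and the separation statements are Soh's~\cite{soh}, and the argument
there is the only earlier one we know. It expands the cumulant equations in the
Kerr coupling, evaluates the resulting vertices, and transfers high cumulants to
low ones by induction. It then passes from the linear independence of certain
summands to the rank of their sum, a step that needs further justification.
Lemma~\ref{lem:kerr} and a triangular determinant replace these steps.

The Gaussian half of our proof is Soh's argument, written as a chain rule. The
additive structure behind it also appears in~\cite{nokkala2021,nokkala2026}, and
the resulting limit on the number of interacting times is used in~\cite{snap}.
Our other ingredients are familiar separately: the operator solution of the Kerr
medium~\cite{kitagawa}, phase conjugation by four-wave mixing~\cite{yariv}, and
the product of Jacobians that gives the gradient of a recurrent
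network~\cite{pascanu}. Proving a generic rank bound from one choice of
parameters is also standard for recurrent networks~\cite{levine}. Low-order
Volterra kernels of a Kerr cavity were computed in~\cite{zhang}. Among later
works, \cite{ehlers} proves universality for a feedback reservoir in its linear
limit, and \cite{kim} studies a different rank, which counts independent measured
features.

Sections~\ref{sec:setup} and~\ref{sec:kernels} fix the model and the invariant.
Section~\ref{sec:lemmas} proves one lemma for each reservoir.
Sections~\ref{sec:theorem} and~\ref{sec:scaling} deduce the separations, and
Section~\ref{sec:discussion} compares them with the wording of~\cite{soh}.

\section{Setup and standing hypotheses}
\label{sec:setup}

\paragraph{Input and encoding.}
Write $u_m$ for the input injected $m\ge1$ steps before the readout. Inputs lie in
a nondegenerate compact interval $\mathbb K\ni0$, and $\mu$ is a probability
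measure of full support on the space of histories $\mathbb K^{\mathbb N}$. An
input $u$ prepares a fresh ancilla mode $c$ in a displaced squeezed vacuum, with
smooth displacement $A(u)$ and squeezing parameter $gu$. With double brackets
denoting cumulants,
\begin{equation}
\begin{gathered}
\av{c}=A(u)=A(0)+\alpha u+O(u^2),\\
\cum{cc}=s(u)=\sigma u+O(u^2),\qquad
\cum{c^\dagger c}=\sinh^2(gu)=O(u^2).
\end{gathered}
\label{eq:ancilla}
\end{equation}

\paragraph{Reservoir and feedback arm.}
A \emph{device} has $N$ modes, counting those of the delay line. One step consists
of a Gaussian unitary, the Kerr gate on each feedback mode, and a second Gaussian
unitary. The Gaussian unitaries may include displacements. They act on the $N$
modes, the ancilla and some vacuum modes, and all but the $N$ modes are then
discarded. For coupling $\chi$ and step duration $T$, the Kerr gate on a mode $b$
is
\[
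U=e^{-i\chi T\,b^{\dagger2}b^2/2}=z^{n(n-1)/2},\qquad
n=b^\dagger b,\quad z=e^{-i\chi T}.
\]
This is the collision model of \cite[Section~7]{soh}, with the Kerr element on the
delay register as in \cite[Section~11]{soh}. We take a round trip to last one
step; Remark~\ref{rem:depth} treats longer delays.

\begin{hypothesis}[Injected encoding]\label{H1}
The two Gaussian unitaries do not depend on the input.
\end{hypothesis}
\begin{hypothesis}[Contraction]\label{H2}
At $\chi=0$, the matrix $S$ that propagates the $2N$ mean quadratures by one step
has spectral radius less than one.
\end{hypothesis}
\begin{hypothesis}[Displacement seed]\label{H3}
$\alpha\ne0$.
\end{hypothesis}
\begin{hypothesis}[Active squeezing]\label{H4}
$\sigma\ne0$.
\end{hypothesis}

\paragraph{The bare loop.}
The simplest device has one mode $b$. Each step applies
\begin{equation}
b\ \longmapsto\ \lambda b+te^{i\theta}\bigl(c-A(0)\bigr)
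+\sqrt{1-\lambda^2-t^2}\;v,
\qquad \lambda,t>0,\quad\lambda^2+t^2<1,
\label{eq:loop}
\end{equation}
with $v$ in vacuum, and then $U$. We call this the \emph{bare loop}.

An \emph{architecture} is a family of devices with a designated output mode,
parametrized real-analytically by a connected manifold, that contains the bare
loops. By this we mean that for each $(\lambda,t,\theta)$ some member outputs the
mode $b$ of~\eqref{eq:loop}, possibly attenuated by a nonzero factor. ``Almost
every device'' refers to Lebesgue measure in the parameters. There are three
examples to keep in mind.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The bare loops themselves.
\item All $N$-mode devices, for any $N$ and any fixed positive number of vacuum
modes.
\item The one-cavity, one-bin circuit simulated in~\cite{soh}. Its parameters are
the two splitter angles $\vartheta,\vartheta'$, the cavity loss (as a third
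splitter angle), and a phase and displacement at the input port. At total cavity
loss it reduces to~\eqref{eq:loop} with $t=\sin\vartheta$ and
$\lambda=\cos\vartheta\cos\vartheta'$.
\end{enumerate}

\paragraph{Readout and reachable class.}
At \emph{feedback depth} $D$ only the last $D$ round trips are retained: the run
starts in vacuum $D$ steps before the readout. Let $\F{\chi,D}$ be the span of
the products of Weyl-ordered quadrature cumulants of total order at most $d$,
regarded as functions of the history. The Gaussian class is the steady-state
space $\F{0}=\F{0,\infty}$. It is finite-dimensional, hence closed in $L^2(\mu)$.
The Kerr class $\F{\Kerr}$ is the $L^2(\mu)$ closure of the union of the spaces
$\F{\chi,D}$ with $\chi\ne0$ and $D<\infty$. As in the proof of
\cite[Theorem~1]{soh}, limits $\chi\to0$ thus count as reachable. We use the same
convention for reachable kernels.

At finite depth, every moment is smooth in the inputs. It and its input
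derivatives are real-analytic in the device parameters and jointly continuous in
$\chi$ and the inputs. Appendix~\ref{app:reg} verifies these regularity facts.

\section{Kernels and the discriminating invariant}
\label{sec:kernels}

Write $\partial_m=\partial/\partial u_m$. Up to a factor $\nu!$, the order-$\nu$
Volterra kernel of a feature $F$ is
\[
K_\nu(m_1,\dots,m_\nu)=\partial_{m_1}\cdots\partial_{m_\nu}F\big|_{u=0}.
\]
It is \emph{connected} if $F$ is a single cumulant, such as a mean quadrature. Its
\emph{unfolding} on $M$ lags is the matrix with row index $m_1$ and column index
$(m_2,\dots,m_\nu)$, all lags being at most $M$. The kernel is symmetric, so the
choice of row slot does not matter.

\begin{definition}[Rank and cross-time rank]
The \emph{rank} of $K_\nu$ is the rank of its unfolding. Its \emph{cross-time
rank} is the largest size of an invertible submatrix in which every entry has
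$\nu$ distinct lags.
\end{definition}

The first notion is the one used in~\cite{soh}. The second ignores repeated lags,
where a nonlinear encoding can produce entries on its own. We bound both.

\section{Two lemmas}
\label{sec:lemmas}

At $\chi=0$, one step maps the mean $x$ and covariance $V$ to $Sx+\beta(u)$ and
$SVS^\top+\gamma(u)$, for smooth functions $\beta$ and $\gamma$. Put
\[
\Phi_m=S^{m-1}\beta'(0),\qquad \Psi_m=S^{m-1}\gamma'(0)(S^\top)^{m-1}
\]
for $m\le D$, and set both to zero for $m>D$. They lie in spaces of dimensions
$2N$ and $N(2N+1)$.

\begin{lemma}[Gaussian factorization]\label{lem:gauss}
Assume Hypotheses~\ref{H1}--\ref{H2} and let $F\in\F{0,D}$, $D\le\infty$. There is
a $\nu$-linear form $B$ such that, at distinct lags,
\begin{equation}
K_\nu(m_1,\dots,m_\nu)
=B\bigl[(\Phi_{m_1},\Psi_{m_1}),\dots,(\Phi_{m_\nu},\Psi_{m_\nu})\bigr].
\label{eq:gauss}
\end{equation}
Its terms with $j$ covariance slots vanish unless $\nu+j\le d$. In particular:
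\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item for $d<\nu$, all entries at distinct lags vanish;
\item for $d=\nu$, the right side of~\eqref{eq:gauss} is a tensor
$B[\Phi_{m_1},\dots,\Phi_{m_\nu}]$ of rank at most $2N$;
\item for any $d$, its rank is at most $2N+N(2N+1)=N(2N+3)$.
\end{enumerate}
The bounds in (b) and (c) therefore hold for the cross-time rank of $K_\nu$.
\end{lemma}

\begin{proof}
The state is Gaussian, so its higher cumulants vanish and $F=P(x,V)$. Here $P$ is
a polynomial of weight at most $d$, where $x$ has weight one and $V$ has weight
two. Iterating the step writes $(x,V)$ as a uniformly convergent sum of terms
that each depend on at most one input. Hence $\partial_m\partial_{m'}(x,V)=0$ for
$m\ne m'$, and the chain rule gives~\eqref{eq:gauss} with $B$ the $\nu$th
derivative of $P$. Taking $\nu-j$ derivatives in $x$ and $j$ in $V$ lowers the
weight by $\nu+j$. Finally, the unfolding factors through the space containing
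the first argument of $B$.
\end{proof}

\begin{lemma}[Kerr chain]\label{lem:kerr}
Assume Hypotheses~\ref{H3}--\ref{H4} and $z\ne1$. In the bare loop with
$\theta=0$, consider the order-$\nu$ kernel of $\av{b}$ at lags whose maximum is
$m\le D$. As $\lambda\to0$ at fixed $t$, it equals
$\lambda^{m-1}\bigl(w+O(\lambda)\bigr)$ for some $w\in\mathbb C$. Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item for distinct lags, $w$ is independent of the lags and is nonzero;
\item for equal lags, $w$ is independent of $m$ and is nonzero for all but
finitely many $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The loop subtracts $A(0)$, so we may take $A(0)=0$. From $U^\dagger bU=z^nb$ and
the normal-ordering identity $\zeta^n=\sum_k(\zeta-1)^kb^{\dagger k}b^k/k!$ we get
\begin{equation}
U^\dagger b^{\dagger p}b^q\,U
=z^{\binom q2-\binom p2}\sum_{k\ge0}\frac{(z^{q-p}-1)^k}{k!}\,
b^{\dagger(p+k)}b^{q+k}.
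\label{eq:kerr}
\end{equation}
One step acts on normally ordered moments by~\eqref{eq:kerr}, followed by the
substitution $b\mapsto\lambda b+tc$ with $b$ and $c$ independent. The vacuum term
drops out by normal ordering.

We work with Taylor coefficients at $u=0$. There the state is the vacuum, each
derivative in $u$ adds at most two photons, and the loop creates none. A normally
ordered moment of $h$ operators thus vanishes to order at least $h/2$. So every
Taylor coefficient below is a finite sum and a polynomial in $\lambda$ and $t$.
The symbol $O(\lambda^k)$ is meant coefficient by coefficient.

Let $\xi_j$ be the value of $\av b$ after the step that injects $u_j$, so that
$\xi_1$ is the output. Take $(p,q)=(0,1)$ in~\eqref{eq:kerr}, substitute, and sort
the terms by their number of factors $b$ and $b^\dagger$:
\begin{equation}
\xi_j=f(u_j)+\lambda J(u_j)\,\xi_{j+1}+\lambda^2R_j .
\label{eq:step}
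\end{equation}
Here $R_j$ is a linear combination of the previous step's moments, whose
coefficients involve no input but $u_j$, and
\begin{align*}
f(u)&=\sum_{k\ge0}\frac{(z-1)^k}{k!}\,t^{2k+1}\av{c^{\dagger k}c^{k+1}},\\
J(u)\,\xi&=\xi+\sum_{k\ge1}\frac{(z-1)^k}{k!}\,t^{2k}
\Bigl[(k+1)\av{c^{\dagger k}c^k}\,\xi
+k\av{c^{\dagger(k-1)}c^{k+1}}\,\bar\xi\Bigr].
\end{align*}
The operator $c$ maps the ancilla state to a vector of size $O(u)$, so normally
ordered moments containing both $c^\dagger$ and $c$ are $O(u^2)$. Hence
\begin{equation}
f'(0)=t\alpha,\qquad J(0)=I,\qquad J'(0)\,\xi=(z-1)t^2\sigma\,\bar\xi .
\label{eq:conj}
\end{equation}

In each step, every term that involves an earlier input carries a factor
$\lambda$. By induction, $\partial_m$ of any moment after the injection of $u_j$
is $O(\lambda^{m-j})$ for $j\le m$. Differentiating~\eqref{eq:step} therefore
gives $\partial_m\xi_m=f'(u_m)+O(\lambda)$ and
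$\partial_m\xi_j=\lambda J(u_j)\partial_m\xi_{j+1}+O(\lambda^{m-j+1})$ for $j<m$.
Thus
\begin{equation}
\boxed{\ \partial_m\xi_1
=\lambda^{m-1}\bigl[J(u_1)\cdots J(u_{m-1})\,f'(u_m)+O(\lambda)\bigr].\ }
\label{eq:chain}
\end{equation}
Taking the other $\nu-1$ derivatives proves the first assertion.

(a) For distinct lags, \eqref{eq:chain} gives $w=J'(0)^{\nu-1}(t\alpha)$. This is
nonzero, because $J'(0)$ is invertible by~\eqref{eq:conj}.

(b) For equal lags, $w=f^{(\nu)}(0)$, a polynomial in $t$. Its $t^{2\nu-1}$
coefficient is a nonzero multiple of the $u^\nu$ coefficient of
$\av{c^{\dagger(\nu-1)}c^\nu}$. Wick's formula expands this moment over
partitions of the $2\nu-1$ operators into singletons and pairs. There are at
least $\nu$ blocks, each is $O(u)$, and a pair $c^\dagger c$ is $O(u^2)$. So
order $u^\nu$ comes from the partitions with one singleton and $\nu-1$ pairs of
like operators. Such partitions exist, since exactly one of $\nu-1$ and $\nu$ is
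odd. They all contribute the same nonzero monomial in
$\alpha,\bar\alpha,\sigma,\bar\sigma$.
\end{proof}

\section{Main separation theorem}
\label{sec:theorem}

Let $y=\av q$ be the mean quadrature of the output mode. It is a feature of
readout degree one, and its kernels are connected.

\begin{theorem}[Kerr--Gaussian separation]\label{thm:main}
Fix an architecture with any number $N$ of modes, an encoding satisfying
Hypotheses~\ref{H3}--\ref{H4}, and a coupling with $\chi T\notin2\pi\mathbb Z$.
For almost every device satisfying Hypotheses~\ref{H1}--\ref{H2}, the following
hold for all $\nu\ge2$ and all finite $d,D,M\ge1$. Put $r=\min(D,M)$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Full rank.)} On $M$ lags, the order-$\nu$ kernel of $y$ has rank
exactly $r$. If $r\ge\nu$, its cross-time rank is at least
$\lfloor(r-\nu)/2\rfloor+1$.
\item \textbf{(Strict inclusion.)} $\F{0}\subsetneq\F{\Kerr}$. For $D>d$, the
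feature $y$ lies outside the degree-$d$ class of every Gaussian reservoir of any
size.
\item \textbf{(Bilinear kernels.)} For $r>2N$, the bilinear kernel of $y$ has
rank greater than $2N$, and so is not of the separable form
$\Phi_m^\top W\Phi_{m'}$. At each readout degree, the Kerr-reachable bilinear
kernels strictly contain the Gaussian-reachable ones.
\item \textbf{(Explicit witnesses.)} The third cumulant of the output mode is not
identically zero. In the bare loop, the bilinear kernel of $y$ has the two-basis
convolutional form~\eqref{eq:bilinear}.
\end{enumerate}
\end{theorem}

\begin{proof}
A real-analytic function on a connected domain either vanishes identically or
has a zero set of measure zero~\cite{mityagin}. Working in charts gives the same
on a connected manifold. We need countably many minors and Taylor coefficients to
be nonzero, so it suffices to find, for each of them, one bare loop where it is
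nonzero. The loop commutes with phase rotations, so there
$y=\sqrt2\operatorname{Re}(e^{i\theta}\xi_1)$, with $\xi_1$ computed at
$\theta=0$.

\emph{Clause (a).} Rows beyond lag $D$ vanish, so the rank is at most $r$.
Consider two square submatrices of the unfolding:
\begin{align*}
E_{ij}&=K_\nu(i,j,\dots,j), && 1\le i,j\le r,\\
X_{ij}&=K_\nu(m_i,\;m_j-1,\;1,2,\dots,\nu-2), && m_i=\nu-2+2i,\quad
1\le i,j\le\lfloor(r-\nu)/2\rfloor+1 .
\end{align*}
Every entry of $X$ has distinct lags. In both matrices, the largest lag of entry
$(i,j)$ equals the row lag when $j\le i$ and exceeds it when $j>i$. Divide the
row with lag $m$ by $\lambda^{m-1}$ and let $\lambda\to0$. By
Lemma~\ref{lem:kerr}, each matrix tends to a lower triangular matrix with
constant diagonal $\sqrt2\operatorname{Re}(e^{i\theta}w)$. Choose $t$ with
$w\ne0$, and $\theta=-\arg w$. The determinant is then nonzero for small
$\lambda>0$.

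\emph{Clause (b).} An element of $\F{0}$ is the uniform limit of the same
cumulant polynomial at finite depth, by Hypothesis~\ref{H2}. At finite depth,
that polynomial is the uniform limit of its Kerr counterpart as $\chi\to0$. This
proves the inclusion. For $D>d$, clause (a) with $\nu=d+1$ gives $y$ a nonzero
kernel entry at $d+1$ distinct lags. By Lemma~\ref{lem:gauss}(a), no Gaussian
feature of degree $d$ has one. The features are continuous and $\mu$ has full
support, so they also differ in $L^2(\mu)$.

\emph{Clause (c).} The first assertion is clause (a) with $\nu=2$. The limits in
clause (b) also hold for kernel entries, which gives the containment. It is
strict because the cross-time rank of the kernel of $y$ is at least
$\lfloor r/2\rfloor$, which exceeds the bounds of Lemma~\ref{lem:gauss} for
large $r$.

\emph{Clause (d).} Take the bare loop with $\theta=0$, and again $A(0)=0$. If
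only $u_1$ is nonzero, \eqref{eq:kerr} gives
$\av{b^j}=z^{\binom j2}t^j\av{c^j}+O(t^{j+2})$. Since $\av{c^2}=A^2+s$ and
$\av{c^3}=A^3+3As$,
\[
\av{b^3}-3\av{b^2}\av b+2\av b^3
=t^3\bigl[(z-1)^2(z+2)A^3+3(z^3-z)As\bigr]+O(t^5).
\]
The left side is a linear combination of Weyl-ordered third cumulants. The
bracket has a nonzero $u_1^2$ coefficient if $z\ne-1$, and equals $4A^3$ if
$z=-1$.

For the bilinear kernel, let $b'$ be the mode just before a Kerr gate and
$|\psi\rangle$ the pure state of all modes, discarded ones included. To first
order $|\psi\rangle$ has at most two photons, so
$b'^2|\psi\rangle=\av{b'^2}|0\rangle+O(u^2)$. By~\eqref{eq:kerr}, the gate
therefore adds $(z-1)\overline{\av{b'}}\av{b'^2}+O(u^3)$ to the mean. To first
order it fixes $\av{b'}$ and multiplies $\av{b'^2}$ by $z$. The linear responses
of these two moments at lag $m$ are thus $\tilde\Phi_m=t\alpha\lambda^{m-1}$ and
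$\tilde\Psi_m=t^2\sigma(z\lambda^2)^{m-1}$. Summing over the gates gives, for
$m,m'\le D$,
\begin{equation}
\partial_m\partial_{m'}\xi_1\big|_{u=0}
=(z-1)\!\!\sum_{0\le\ell<\min(m,m')}\!\!\lambda^\ell
\Bigl[\overline{\tilde\Phi_{m-\ell}}\,\tilde\Psi_{m'-\ell}
+(m\leftrightarrow m')\Bigr]
+\delta_{mm'}\lambda^{m-1}tA''(0).
\label{eq:bilinear}
\end{equation}
The last term is the diagonal contribution of the encoding. To first order in
$\chi$, the sum is the convolution of mean and covariance responses described in
\cite[Theorem~1(1b)]{soh}.
\end{proof}

\begin{remark}[Untruncated loops and longer delays]\label{rem:depth}
The rank does not come from the cutoff at depth $D$. In the bare loop the vacuum
is stationary at zero input, so on lags up to $D$ the truncated and untruncated
kernels agree. The untruncated kernel thus has rank $M$ for every $M$. If a round
trip lasts $L$ steps, the bare loop splits into $L$ interleaved copies
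of~\eqref{eq:loop}. The proof then applies to the lags $1,1+L,1+2L,\dots$, with
$D$ and $M$ counted in round trips.
\end{remark}

\section{Resource scaling: the mode count}
\label{sec:scaling}

\begin{corollary}[Unbounded separation]\label{cor:unbounded}
Under the hypotheses of Theorem~\ref{thm:main}, almost every bare loop has the
following properties for each fixed $\nu\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For every $N$ and every $D>\max(2N,\nu)$, its output $y$ has a connected
order-$\nu$ kernel of rank $D$, and no $N$-mode Gaussian reservoir computes $y$
at readout degree $\nu$. For $\nu=2$ the condition is just $D>2N$.
\item The least number of Gaussian modes that reproduces this kernel on $D$ lags
is $\Theta(D)$ at readout degree $\nu$, and $\Theta(\sqrt D)$ at unrestricted
degree.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{thm:main}(a,b). For (b), the cross-time rank exceeds
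$(D-\nu)/2$. Lemma~\ref{lem:gauss} then forces $2N>(D-\nu)/2$ at degree $\nu$,
and $N(2N+3)>(D-\nu)/2$ at any degree.

For the upper bounds it suffices to produce features $u_m+O(u_m^2)$ for all
$m\le D$, since homogeneous polynomials of degree $\nu$ in these give every
order-$\nu$ kernel. The means of a $D$-mode shift register supply such features.
Alternatively, use the passive network
$a_j\mapsto\lambda_ja_j+tc+\text{vacuum}$ at depth $D$, with small positive
$t,\lambda_j$ and distinct products $\lambda_i\lambda_j$, $i\le j$. Then
$\cum{a_ia_j}=t^2\sum_{m\le D}(\lambda_i\lambda_j)^{m-1}s(u_m)$. Once
$N(N+1)/2\ge D$, inverting a Vandermonde matrix recovers each
$\operatorname{Re}(s(u_m)/\sigma)=u_m+O(u_m^2)$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The separations of~\cite{soh} correspond to our statements as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Statement in~\cite{soh} & Proved here in\\
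\midrule
Theorem 1(1a), strict inclusion and witnesses & Theorem~\ref{thm:main}(b,d)\\
Theorem 1(1b), bilinear rank & Lemma~\ref{lem:gauss}, Theorem~\ref{thm:main}(c,d)\\
Theorem 3(a), Gaussian confinement & Lemma~\ref{lem:gauss}\\
Theorem 3(b), rank $\min(D,M)$ at every order & Theorem~\ref{thm:main}(a)\\
Theorem 3(c) and Corollary 2, resource gap & Corollary~\ref{cor:unbounded}\\
\bottomrule
\end{tabular}
\end{center}
The conclusions here are stronger in two respects. They are exact in $\chi$, and
readout degree one suffices at every order, where \cite{soh} allows degree two.

\paragraph{Scope.}
Our formulation makes four qualifications explicit. The statements
of~\cite{soh} are false without them.
\begin{enumerate}[label=(\roman*)]
\item \emph{Some couplings and devices must be excluded.} If
$\chi T\in2\pi\mathbb Z$, then $U=I$. If the Kerr mode is disconnected from the
output, the output is Gaussian. Hypothesis~4 of~\cite{soh} asks for
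non-degeneracy without defining it. Theorem~\ref{thm:main} shows that removing a
null set of devices is enough.
\item \emph{The inclusion needs $\chi$ to vary.} For one fixed coupling and
depth, the degree-one class has dimension at most $2N+1$. The Gaussian class
already has this dimension when the $\Phi_m$ span $\mathbb R^{2N}$, so it cannot
be a proper subspace.
\item \emph{The Gaussian ceiling does not cover repeated lags.} At $z=1$ and
$A''(0)\ne0$, the kernel~\eqref{eq:bilinear} is diagonal and of full rank. The
ceiling applies to the product tensor~\eqref{eq:gauss}, which is the part
considered in~\cite{soh}. This is why we also bound the cross-time rank.
\item \emph{The ceilings $2N$ and $N(2N+1)$ apply to one type of slot each.}
Above the minimal degree both types can occur. For one mode with
$b\mapsto\lambda e^{i\omega}b+tc+\text{vacuum}$ and $0<\omega<\pi/2$, take
$F=|\av b|^2+|\cum{bb}|^2$. The block of $K_2$ with rows $1$--$4$ and columns
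$5$--$8$ is a product of invertible diagonal and Vandermonde matrices, with nodes
$\lambda e^{\pm i\omega}$ and $\lambda^2e^{\pm2i\omega}$. Its rank is $4>3$. The
corrected constant $N(2N+3)$ leaves the $\Theta(\sqrt D)$ law unchanged.
\end{enumerate}
As in the proofs of~\cite{soh}, reaching rank $r$ means producing some kernel of
that rank. For general Kerr devices we work at arbitrary finite depth and do not
assume that a steady state exists. Finally, a rank bound gives no lower bound on
singular values, so we claim no saving in measurement cost.

\paragraph{Open questions.}
It would be useful to describe the exceptional devices explicitly. It would also
be useful to know how many singular values of the kernel exceed a given noise
level when the loss is weak, since that number sets the usable rank.

\appendix
\section{Regularity at finite depth}
\label{app:reg}

Keep all discarded modes. A run then prepares a vector
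$|\psi\rangle=G_kU_{k-1}\cdots U_1G_1|0\rangle$ on finitely many modes, where the
$U_j$ are products of Kerr gates and the $G_j$ are Gaussian unitaries. Let $p$
collect the parameters of the $G_j$, including the displacement and squeezing of
each ancilla. Let $\hat n$ be the total photon number.

In the Bargmann representation, a Gaussian unitary $G$ has integral kernel
$\exp Q(\zeta,\bar\eta)$. Here $Q$ is a polynomial of degree at most two whose
coefficients are real-analytic in $p$, after a local choice of overall phase
\cite[Chapters~1 and~4]{folland}. The operator
$e^{\varepsilon'\hat n}Ge^{-\varepsilon\hat n}$ has kernel
$\exp Q(e^{\varepsilon'}\zeta,e^{-\varepsilon}\bar\eta)$. It is
Hilbert--Schmidt exactly when the quadratic part of
\[
2\operatorname{Re}Q(e^{\varepsilon'}\zeta,e^{-\varepsilon}\bar\eta)
-|\zeta|^2-|\eta|^2
\]
is negative definite. This condition is open. It holds for real $p$,
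$\varepsilon>0$ and $\varepsilon'=0$, because $e^{-\varepsilon\hat n}$ is
Hilbert--Schmidt and $G$ is unitary. So for some $\varepsilon'>0$ it holds on a
complex neighborhood of the given $p$. There the operator is holomorphic in $p$
by dominated convergence.

Choose $\varepsilon_0=1,\varepsilon_1,\dots,\varepsilon_k>0$ successively in this
way. The $U_j$ commute with $\hat n$ and are strongly continuous in $\chi$.
Inserting the factors $e^{-\varepsilon_j\hat n}e^{\varepsilon_j\hat n}$ shows
that $e^{\varepsilon_k\hat n}|\psi\rangle$ is holomorphic in $p$ and continuous
in $(p,\chi)$. For a polynomial observable $O$, the operator
$e^{-\varepsilon_k\hat n}Oe^{-\varepsilon_k\hat n}$ is bounded. Hence
$\langle\psi(\bar p)|O|\psi(p)\rangle$ has the same two properties, and so do its
$p$-derivatives, by Cauchy's formula. Composing with the smooth encoding gives
the facts stated in Section~\ref{sec:setup}.

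\end{document}
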